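\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Marcinkiewicz--Zygmund inequalities with small distortion]{The Sharp Second-Order Term for the Number of Points in $L_2$~Marcinkiewicz--Zygmund Inequalities with Small Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mathcal N(m,\varepsilon)$ be the worst-case number of points in a weighted $L_2$ Marcinkiewicz--Zygmund inequality with distortion $\varepsilon$ on an $m$-dimensional complex function space. Bartel showed that its order is $\min\{m^2,m/\varepsilon^2\}$. We prove
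\[
\mathcal N(m,\varepsilon)=m^2-\Big(\frac{64}{9\pi^2}+o(1)\Big)m^3\varepsilon^2
\qquad\text{as } m\varepsilon\to\infty \text{ and } m\varepsilon^2\to0 ,
\]
and we show that $\mathcal N(m,\varepsilon)$ first drops below $m^2$ at $\varepsilon=(1+o(1))/(2m)$. The upper bound comes from a logarithmic barrier whose Legendre transform is smoothed by the heat flow. The matching lower bound uses randomly twisted tensor products of Singer frames. In the stated range it is strictly stronger than the trace-variance bound for maximal equiangular tight frames. We deduce the asymptotics of the optimal worst-case condition number of weighted least squares with $m^2-k$ points for $m\ll k\ll m^2$.
\end{abstract}

\subjclass[2020]{Primary 41A17; Secondary 42C15, 60B20, 65Y20}
\keywords{Marcinkiewicz--Zygmund inequality, sampling complexity, spectral sparsification, semicircle law, equiangular tight frame}

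\maketitle

\section{Introduction}

A Marcinkiewicz--Zygmund inequality replaces an integral norm by a finite weighted sum of function values. In $L_2$ it expresses the stability of least-squares approximation from samples; see \cite{DKT26} for a survey.

Consider a measure space $(\Omega,\mu)$ and an $m$-dimensional complex space $\mathcal F\subseteq L_2(\Omega,\mu)$ of pointwise defined functions. Points $x_1,\dots,x_n$ with weights $w_1,\dots,w_n>0$ give an \emph{$L_2$ Marcinkiewicz--Zygmund (MZ) inequality} with distortion $0\le\varepsilon<1$ if
\begin{equation}
(1-\varepsilon)\|f\|_{L_2}^2\le\sum_{i=1}^n w_i|f(x_i)|^2\le(1+\varepsilon)\|f\|_{L_2}^2
\quad\text{for all }f\in\mathcal F. \tag{MZ}\label{eq:mz}
\end{equation}
Following \cite{Bar26}, we write $\mathcal N(m,\varepsilon)$ for the least $n$ such that every such space admits \eqref{eq:mz} with at most $n$ points.

The sparsification method of Batson, Spielman, and Srivastava \cite{BSS12,BSU23} and exact discretization \cite{BKPSU} give, respectively,
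\begin{equation}\label{eq:knownupper}
\mathcal N(m,\varepsilon)\le\Big\lceil m\,\frac{1+\sqrt{1-\varepsilon^2}}{1-\sqrt{1-\varepsilon^2}}\Big\rceil
\qquad\text{and}\qquad
\mathcal N(m,\varepsilon)\le\mathcal N(m,0)\le m^2 .
\end{equation}
The main theorem of Bartel \cite{Bar26} states that $\mathcal N(m,0)=m^2$ and that $\mathcal N(m,\varepsilon)$ lies between $1/8$ and $5$ times $\min\{m^2,m/\varepsilon^2\}$. The best estimate available from his trace-variance method is
\begin{equation}\label{eq:zauner}
\mathcal N(m,\varepsilon)\ge\frac{m^2(1-\varepsilon^2)}{1+m\varepsilon^2}.
\end{equation}
It requires an equiangular tight frame (ETF) of $m^2$ vectors in $\C^m$. The existence of these frames is Zauner's conjecture, for which a solution has recently been announced, see \cite[Section~7.2]{FI26}. Nothing below depends on it.

For $\varepsilon\le m^{-1/2}$, neither bound in \eqref{eq:knownupper} saves a point compared with exact discretization. Our main result determines when the saving begins and gives its size with the sharp constant.

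\begin{theorem}\label{main}
For every $\eta>0$ there is $C_\eta>1$ such that, whenever $C_\eta/m\le\varepsilon\le1/(C_\eta\sqrt m)$,
\begin{equation}\label{eq:main}
m^2-\Big(\frac{64}{9\pi^2}+\eta\Big)m^3\varepsilon^2
\le\mathcal N(m,\varepsilon)\le
m^2-\Big(\frac{64}{9\pi^2}-\eta\Big)m^3\varepsilon^2 .
\end{equation}
Moreover, for every $m\ge2$,
\begin{equation}\label{eq:threshold}
\begin{aligned}
\mathcal N(m,\varepsilon)&=m^2&&\text{if }0\le\varepsilon<1/(2m+2\sqrt m-2),\\
\mathcal N(m,\varepsilon)&<m^2&&\text{if }1/(2m-1)\le\varepsilon<1 .
\end{aligned}
\end{equation}
Finally, for every $\beta>1/2$ there are $c_\beta>0$ and $m_\beta$ such that, for $m\ge m_\beta$ and $\beta/m\le\varepsilon<1$,
\begin{equation}\label{eq:order}
c_\beta\min\{m^2,m^3\varepsilon^2\}\le m^2-\mathcal N(m,\varepsilon)\le C\min\{m^2,m^3\varepsilon^2\},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

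Thus there is a second phase transition besides the one at $\varepsilon\asymp m^{-1/2}$. Near $\varepsilon=1/(2m)$, the number of saved points passes from zero to order $m$. Between the two transitions, that is, for
\begin{equation}\label{eq:regime}
m\varepsilon\to\infty\qquad\text{and}\qquad m\varepsilon^2\to0,
\end{equation}
the right-hand side of \eqref{eq:zauner} is $m^2-(1+o(1))m^3\varepsilon^2$. Since $64/(9\pi^2)=0.7205\ldots$, the lower bound in \eqref{eq:main} is strictly stronger. We do not determine the sharp constants inside the windows $\varepsilon\asymp1/m$ and $\varepsilon\asymp m^{-1/2}$, and we do not optimize $C_\eta$.

The constant is the square of the first absolute moment of the semicircle law,
\[
\omega\coloneqq\frac1{2\pi}\int_{-2}^2|x|\sqrt{4-x^2}\,\mathrm dx=\frac8{3\pi}.
\]
For the upper bound, we start from an exact discretization and minimize a barrier for the operator-norm ball, with a reward for each deleted point. At a minimizer no further deletion is cheap, which bounds the trace of the inverse Hessian. A heat flow turns this bound into a comparison with the Gaussian width of the ball, and this width involves $\omega$.

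Barriers entered sparsification in \cite{BSS12}. Deleting points is a form of partial coloring, whose links to sparsification and to mean width are due to Reis and Rothvoss \cite{RR20} and to Eldan and Singh \cite{ES18}. Recent work on matrix discrepancy uses logarithmic barriers \cite{AS26} and potentials that reserve room for later steps \cite{EJ26,Kat26}.

For the lower bound, we need a frame in which \emph{every} small set of dual matrices has a sum with at most the semicircular trace norm. We obtain one from an iterated tensor product of Singer ETFs, with an independent random rotation at each node of the product tree. Weight that is spread over many branches is controlled by a comparison with the semicircle law. Weight that stays on few branches loses rank at every level, by equiangularity. Singer ETFs were brought to this problem in \cite{Bar26}. Trace norms of random errors for maximal ETFs and their products were studied with random matrix theory in quantum tomography \cite{ZE11}.

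Section~\ref{sec:matrix} gives the matrix formulation and proves \eqref{eq:threshold}. Section~\ref{sec:upper} contains the upper bound. Section~\ref{sec:rotated} provides the semicircle comparison, and Section~\ref{sec:etf} uses it to construct the hard spaces and finish the proof of Theorem~\ref{main}. Section~\ref{sec:lsq} treats least squares.

\subsection*{Notation.}
The operator, Hilbert--Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$, and $\|\cdot\|_1$, and $\preceq$ is the Loewner order. The Hermitian $m\times m$ matrices form a real Hilbert space $\mathbb H$ of dimension $N=m^2$, with $\langle X,Y\rangle=\tr(XY)$. We write $\re B=(B+B^*)/2$. Constants $C$ may change from line to line.

\section{Matrix formulation and the first saved points}\label{sec:matrix}

\subsection{MZ inequalities in terms of deleted points}

We write weights as $w_i=1+h_i$ with $h_i\ge-1$. The number of deleted points is $z(h)=|\{i:h_i=-1\}|$.

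Let $\psi_1,\dots,\psi_m$ be an orthonormal basis of $\mathcal F$ and put $\psi(x)=[\psi_1(x),\dots,\psi_m(x)]^*$. Then \eqref{eq:mz} means that
\begin{equation}\label{eq:gram}
M=\sum_iw_i\psi(x_i)\psi(x_i)^*
\end{equation}
satisfies $\|M-I\|\le\varepsilon$. By \eqref{eq:knownupper} there is an exact formula with at most $N=m^2$ points. Its summands, padded with zeros, satisfy
\begin{equation}\label{eq:decomp}
A_1+\dots+A_N=I,\qquad A_i\succeq0,\qquad\operatorname{rank}A_i\le1 .
\end{equation}
Call $h\in[-1,\infty)^N$ \emph{admissible} if $\|\sum_ih_iA_i\|\le\varepsilon$. If every family \eqref{eq:decomp} has an admissible $h$ with $z(h)\ge k$, then $\mathcal N(m,\varepsilon)\le m^2-k$.

For lower bounds, let $(v_i)_{i\in\Omega}$ be a finite spanning family in $\C^m$ and put $T=\sum_iv_iv_i^*$. The functions $i\mapsto v_i^*x$, $x\in\C^m$, form an $m$-dimensional space on $\Omega$ with the counting measure. The weights $1+h_i$ satisfy \eqref{eq:mz} exactly when $E=\sum_ih_iv_iv_i^*$ obeys $-\varepsilon T\preceq E\preceq\varepsilon T$. In this case
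\begin{equation}\label{eq:bilinear}
|y^*Ex|\le\varepsilon\,(x^*Tx)^{1/2}(y^*Ty)^{1/2}\qquad\text{for all }x,y\in\C^m .
\end{equation}

\subsection{The threshold}

\begin{proposition}[First saved point]\label{prop:threshold}
Both assertions in \eqref{eq:threshold} hold for every $m\ge2$.
\end{proposition}

\begin{proof}
For the first assertion we rescale the frame used in \cite{Bar26} for $\varepsilon=0$. Let $\rho=2\sqrt m$ and take the $m^2$ vectors $\sqrt\rho\,e_u$, $e_u+e_v$, and $e_u+\ii e_v$, where $u<v$. Denote their coefficients by $h_u$, $h_{uv}$, and $h'_{uv}$. All diagonal entries of $T$ equal $t=2m-2+\rho$. Every vector has at most two nonzero entries, so $\|T\|\le2t$.

Since $E_{uv}=h_{uv}-\ii h'_{uv}$, inequality \eqref{eq:bilinear} gives $|h_{uv}|,|h'_{uv}|\le\varepsilon t$. The diagonal entries of $E$ give
\[
\rho|h_u|\le|E_{uu}|+\sqrt2\sum_{v\ne u}|E_{uv}|\le\sqrt{2m}\,\|Ee_u\|_2\le2\sqrt m\,\varepsilon t .
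\]
Hence no coefficient equals $-1$ if $\varepsilon<1/t$.

For the second assertion consider a family \eqref{eq:decomp}. If it is linearly dependent, a suitable multiple of a linear relation is admissible and has a coordinate equal to $-1$. Otherwise let $D_1,\dots,D_N$ be the dual basis of $\mathbb H$. Then $\tr D_j=\langle D_j,\sum_iA_i\rangle=1$. For some $j$ we have $\tr A_j\le1/m$, and $\langle D_j,A_j\rangle=1$ forces $\lambda_{\max}(D_j)\ge m$. Therefore $\|D_j\|_1\ge2m-1$.

Choose $i$ with maximal $\|D_i\|_1$ and put $E=-\sign(D_i)/\|D_i\|_1$. The coefficients $h_l=\langle D_l,E\rangle$ of $E$ lie in $[-1,1]$, we have $h_i=-1$, and $\|E\|\le1/(2m-1)$.
\end{proof}

Slightly above the threshold, the one-sided barrier argument of \cite{BSS12} already deletes order $m$ points.

\begin{lemma}\label{lem:onesided}
Let $1\le k<m^2$ be an integer with $u\coloneqq(\sqrt m+\sqrt k)^2/(m^2-k)<1$. Then $\mathcal N(m,u/(2-u))\le m^2-k$.
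\end{lemma}

\begin{proof}
We use \cite[Lemma~3.3 and the proof of Lemma~3.5]{BSS12}, whose computations are the same over $\C$. Suppose that \eqref{eq:decomp} holds, $X\prec pI$, $\tr(pI-X)^{-1}\le\phi$, and $t>0$. Then there are numbers $\upsilon_i\ge0$ with $\sum_i\upsilon_i\le1/t+\phi$ such that, if $\upsilon_i\le1$, the pair $(X+A_i,p+t)$ satisfies the same two conditions as $(X,p)$.

Start from $X=0$ and $p=m/\phi$, where
\[
\phi=\frac{(N-k)\sqrt m}{\sqrt m+\sqrt k},\qquad\frac1t=\frac{(N-k)\sqrt k}{\sqrt m+\sqrt k}.
\]
Since $1/t+\phi=N-k$, an unused index is available in each of the first $k$ steps. We obtain a sum $X$ over $k$ distinct indices with $\|X\|\le m/\phi+kt=u$. The matrix $\frac2{2-u}(I-X)$ has the required distortion.
\end{proof}

\section{Barrier-based upper bound}\label{sec:upper}

Fix a family \eqref{eq:decomp}. All estimates in this section are uniform in this family.

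\subsection{Gaussian noise adapted to the frame}

Define $\mathcal A\colon\mathbb R^N\to\mathbb H$ and two operators on $\mathbb H$ by
\[
\mathcal Ah=m\sum_ih_iA_i,\qquad\mathcal S=(\mathcal A\mathcal A^*)^{1/2},\qquad\mathcal T=\min\{2,\mathcal S^{-1}\}.
\]
The minimum is taken in the functional calculus, with value $2$ on the kernel of $\mathcal S$. The trace norm of $\mathcal A$ is at most the sum of its column norms, so $\tr\mathcal S\le m\sum_i\|A_i\|_{\HS}=N$. Since $\min\{2,1/s\}\ge2-s$ for $s\ge0$, we have
\begin{equation}\label{eq:T}
0\prec\mathcal T\preceq2I,\qquad\mathcal S^2\preceq\mathcal T^{-2},\qquad\tr\mathcal T\ge N .
\end{equation}

Let $G$ be the centered Gaussian vector in $\mathbb H$ with covariance $m^{-1}I$, that is, a normalized GUE matrix, and put $\Xi=\mathcal TG$. We use two classical facts: $\E\|G\|_1=(\omega+o(1))m$ by Wigner's theorem, and $\sup_m\E e^{c\|G\|}<\infty$ for each $c>0$. The lower bound in the next lemma is the usual argument for the position of minimal mean width, cf.\ \cite{GM00}.

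\begin{lemma}\label{lem:noise}
As $m\to\infty$, we have $(\omega-o(1))m\le\E\|\Xi\|_1\le2m$. For each $c>0$, the moment $\E e^{c\|\Xi\|}$ is bounded by a constant depending only on $c$.
\end{lemma}

\begin{proof}
The operator $\mathcal MX=\E[\langle G,X\rangle\sign G]$ commutes with all unitary conjugations. It therefore acts as a scalar $\alpha$ on traceless matrices and as a scalar $\alpha'$ on multiples of the identity. We have $|\alpha'|\le\E|\tr G|\le1$ and $\tr\mathcal M=\E\|G\|_1$, so $\alpha=(\omega+o(1))/m$. By \eqref{eq:T},
\[
\E\|\Xi\|_1\ge\E\langle\mathcal TG,\sign G\rangle=\tr(\mathcal T\mathcal M)=\alpha\tr\mathcal T+O(1)\ge(\omega-o(1))m .
\]
The upper bound follows from $\|\Xi\|_1\le2\sqrt m\,\|G\|_{\HS}$. Finally, $2G$ has the law of $\Xi+(4I-\mathcal T^2)^{1/2}G'$ with an independent copy $G'$. Jensen's inequality gives $\E e^{c\|\Xi\|}\le\E e^{2c\|G\|}$.
\end{proof}

\subsection{The smoothed barrier}

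A $C^3$ function $f$ with positive definite Hessian on an open convex set is \emph{$\Lambda$-self-concordant} if $|D^3f[H,H,H]|\le2\Lambda(D^2f[H,H])^{3/2}$. This inequality passes to the Legendre transform $f^*$. Indeed, at corresponding points and for $Y=\nabla^2f\,H$, we have $D^2f^*[Y,Y]=D^2f[H,H]$ and $D^3f^*[Y,Y,Y]=-D^3f[H,H,H]$.

We also use the following fact from \cite[Section~4.1]{Nes04}. If such a function tends to infinity at the boundary of its domain and $r=(D^2f(E)[H,H])^{1/2}<1/\Lambda$, then $E+H$ lies in the domain and
\begin{equation}\label{eq:sc}
f(E+H)\le f(E)+Df(E)[H]+\frac{r^2}{2(1-\Lambda r)} .
\end{equation}

On $\mathbb B=\{E\in\mathbb H:\|E\|<1\}$ consider the standard $1$-self-concordant barrier
\[
\Psi(E)=-\log\det(I-E)-\log\det(I+E)\ge0,
\]
extended by $+\infty$. With $R_\pm=(I\mp E)^{-1}\succeq I/2$, its Hessian is $H\mapsto R_+HR_++R_-HR_-$. The Legendre transform $F=\Psi^*$ is smooth, even, nonnegative, and $1$-self-concordant on $\mathbb H$. It satisfies $\|\nabla F\|<1$ and $0\prec\nabla^2F\preceq2I$. Testing with $E=(1-\eta)\sign Z$ gives
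\begin{equation}\label{eq:Flower}
F(Z)\ge(1-\eta)\|Z\|_1-m\log(1/\eta)\qquad\text{for }0<\eta<1 .
\end{equation}

\begin{lemma}\label{lem:hessian}
For all $Z,Z'\in\mathbb H$ we have $\nabla^2F(Z')\preceq e^{2\|Z-Z'\|}\nabla^2F(Z)$.
\end{lemma}

\begin{proof}
Move along the segment from $Z$ to $Z'$ with velocity $\dot Z=Z'-Z$, and let $E$ be the gradient of $F$ at the moving point. Then $\dot Z=R_+\dot ER_++R_-\dot ER_-$. In an eigenbasis of $E$, let $p_j,q_j\ge1/2$ be the eigenvalues of $R_+,R_-$ and put $t_j=p_j/q_j$. We obtain
\[
(R_+^{1/2}\dot ER_+^{1/2})_{jl}=\frac{\sqrt{p_jp_l}}{p_jp_l+q_jq_l}\,\dot Z_{jl}=\dot Z_{jl}\int_0^\infty f_j(u)g_l(u)\,\mathrm du,
\]
where $f_j(u)=(t_j/q_j)^{1/2}e^{-ut_j}$ and $g_l(u)=(t_lq_l)^{-1/2}e^{-u/t_l}$. These functions have $L_2$ norm at most one. The Cauchy--Schwarz inequality therefore gives $\|R_+^{1/2}\dot ER_+^{1/2}\|\le\|\dot Z\|$.

Since $\dot R_+=R_+\dot ER_+$, it follows that $\pm\dot R_+\preceq\|\dot Z\|R_+$. The values of $R_+$ at the two endpoints are thus comparable within the factor $e^{\|Z-Z'\|}$. By symmetry the same holds for $R_-$. As $\tr(RHRH)$ is monotone in $R\succeq0$, the two Hessians of $\Psi$ are comparable within $e^{2\|Z-Z'\|}$, and so are their inverses.
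\end{proof}

For $s\ge0$ define
\[
F_s(Z)=\E F(Z+\sqrt s\,\Xi)\qquad\text{and}\qquad\Psi_s=F_s^* .
\]

\begin{lemma}[Smoothed barrier]\label{lem:barrier}
For every $s_*>0$ there is $\Lambda$, depending only on $s_*$, such that $\Psi_s$ is $\Lambda$-self-concordant on $\mathbb B$ for $0\le s\le s_*$. Moreover,
\begin{equation}\label{eq:sandwich}
\Psi-2m\sqrt s\le\Psi_s\le\Psi,\qquad\Psi_s(0)=-F_s(0).
\end{equation}
For $s>0$ and $E\in\mathbb B$, the operator $\mathcal C=(\nabla^2\Psi_s(E))^{-1}$ satisfies $\mathcal C\preceq2I$ and
\begin{equation}\label{eq:heat}
\partial_s\Psi_s(E)=-\frac1{2m}\tr(\mathcal T\mathcal C\mathcal T)\in[-4m,0].
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality, $\|\nabla F\|<1$, and Lemma~\ref{lem:noise} give $F\le F_s\le F+2m\sqrt s$. The even convex function $F_s$ is minimal at zero. This proves \eqref{eq:sandwich}. In particular, the domain of $\Psi_s$ is $\mathbb B$.

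The first three derivatives of $F$ are bounded, so we may differentiate under the expectation. Hence $0\prec\nabla^2F_s\preceq2I$, and $\nabla F_s\colon\mathbb H\to\mathbb B$ is a diffeomorphism. With $q=D^2F(Z)[Y,Y]$, Lemma~\ref{lem:hessian} yields
\[
|D^3F_s(Z)[Y,Y,Y]|\le2q^{3/2}\,\E e^{3\sqrt s\|\Xi\|},\qquad
D^2F_s(Z)[Y,Y]\ge q\,\E e^{-2\sqrt s\|\Xi\|}.
\]
By Lemma~\ref{lem:noise} and Jensen's inequality, $F_s$ is self-concordant with a constant depending only on $s_*$. The same then holds for $\Psi_s$.

Gaussian integration by parts gives $\partial_sF_s=\frac1{2m}\tr(\mathcal T\,\nabla^2F_s\,\mathcal T)$. At $Z=\nabla\Psi_s(E)$ we have $\nabla^2F_s(Z)=\mathcal C$ and $\partial_s\Psi_s(E)=-\partial_sF_s(Z)$. This proves \eqref{eq:heat}.
\end{proof}

\subsection{Counting the deleted points}

\begin{theorem}[Upper bound]\label{thm:upper}
In the regime \eqref{eq:regime}, $\mathcal N(m,\varepsilon)\le m^2-(\omega^2-o(1))m^3\varepsilon^2$.
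\end{theorem}

\begin{proof}
Put $\sigma=m\varepsilon$ and $k_0=m\sigma^2$, so that $\sigma\to\infty$ and $k_0=o(N)$. Let $k$ be the maximum of $z(h)$ over admissible $h$. We may assume $k\le k_0$. Fix $0<\eta<1/2$ and set $\lambda=\eta^{-1}\log(1/\eta)$ and $s_*=(2\omega\lambda)^2$. For $0\le s\le s_*$ define
\[
J(s,h)=\sigma^2\Psi_s(\mathcal Ah/\sigma)+\frac\eta2\|h\|_2^2-\lambda z(h),\qquad
J(s)=\min_{h\in[-1,\infty)^N}J(s,h).
\]
The minimum exists because $J(s,\cdot)$ is lower semicontinuous and coercive. Every $h\in[-1,\infty)^N$ with $J(s,h)<\infty$ is admissible. In particular, $J(0)\ge-\lambda k$.

Fix $s>0$ and a minimizer $h$, and write $w_i=1+h_i$. From $J(s,h)\le J(s,0)\le0$ and \eqref{eq:sandwich} we get $\frac\eta2\|h\|_2^2\le(2\sqrt{s_*}+\lambda)k_0$. Hence, uniformly in $s$,
\begin{equation}\label{eq:wnorm}
\|w\|_2^2=(1+o(1))N .
\end{equation}
Let $S=\{i:w_i>0\}$. The first two terms of $J(s,\cdot)$ have vanishing partial derivatives at $h$ in the coordinates from $S$. Their Hessian is
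\[
\mathcal G=\mathcal A^*\mathcal C^{-1}\mathcal A+\eta I,\qquad\text{where }\mathcal C^{-1}=\nabla^2\Psi_s(\mathcal Ah/\sigma).
\]
Let $\Gamma$ be the inverse of the principal submatrix $\mathcal G_{SS}$.

\emph{Step 1: no deletion is cheap.}
We claim that, for large $\sigma$,
\begin{equation}\label{eq:Gamma}
\Gamma_{ii}\le\frac{1+\eta}{2\lambda}\,w_i^2\qquad\text{for all }i\in S .
\end{equation}
Choose $i\in S$ maximizing $\Gamma_{ii}/w_i^2$, and put $u=-w_i\Gamma e_i/\Gamma_{ii}$, extended by zero. For $j\in S$ we have $|u_j|\le w_i(\Gamma_{jj}/\Gamma_{ii})^{1/2}\le w_j$, and $u_i=-w_i$. Thus $h+u\in[-1,\infty)^N$ and $z(h+u)\ge z(h)+1$.

If \eqref{eq:Gamma} fails, then $u^\top\mathcal Gu=w_i^2/\Gamma_{ii}<2\lambda/(1+\eta)$. We may then apply \eqref{eq:sc} to $\Psi_s$ with $H=\mathcal Au/\sigma$ and $r^2\le2\lambda/\sigma^2$. For large $\sigma$ we have $(1-\Lambda r)^{-1}\le1+\eta$, and so
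\[
J(s,h+u)-J(s,h)\le\frac{1+\eta}2\,u^\top\mathcal Gu-\lambda<0 .
\]
This contradicts minimality.

\emph{Step 2: a bound for the trace.}
Let $8\ge\gamma_1\ge\dots\ge\gamma_N>0$ be the eigenvalues of $\mathcal T\mathcal C\mathcal T$. The matrix $\mathcal A^*\mathcal C^{-1}\mathcal A$ has the same spectrum as $\mathcal C^{-1/2}\mathcal S^2\mathcal C^{-1/2}$, which is at most $\mathcal C^{-1/2}\mathcal T^{-2}\mathcal C^{-1/2}$ by \eqref{eq:T}. The $j$-th smallest eigenvalue of $\mathcal G$ is therefore at most $\gamma_j^{-1}+\eta\le(1+8\eta)/\gamma_j$.

Cauchy interlacing gives $(1+8\eta)\tr\Gamma\ge\sum_{j>z(h)}\gamma_j$. Together with \eqref{eq:wnorm} and \eqref{eq:Gamma}, this shows that eventually
\begin{equation}\label{eq:tracebound}
\tr(\mathcal T\mathcal C\mathcal T)\le8k_0+(1+8\eta)\tr\Gamma\le(1+14\eta)\frac N{2\lambda}.
\end{equation}

\emph{Step 3: integration in $s$.}
By \eqref{eq:heat}, the function $J$ is Lipschitz continuous. At a point $s$ of differentiability, $J(\cdot,h)$ touches $J$ from above for a minimizer $h$, so the derivatives agree. Hence \eqref{eq:heat} and \eqref{eq:tracebound} give $J'(s)\ge-(1+14\eta)k_0/(4\lambda)$ almost everywhere. It follows that
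\[
J(s_*)\ge-\lambda k-(1+14\eta)\omega^2\lambda k_0 .
\]
On the other hand, \eqref{eq:sandwich}, \eqref{eq:Flower}, and Lemma~\ref{lem:noise} give
\[
J(s_*)\le-\sigma^2F_{s_*}(0)\le-\big(2(1-\eta)\omega^2-\eta-o(1)\big)\lambda k_0 .
\]
Thus $k\ge(\omega^2-17\eta-o(1))k_0$, and $\eta$ was arbitrary.
\end{proof}

\section{Sums of randomly rotated matrices}\label{sec:rotated}

We use the following concentration inequality \cite[Corollary~17]{MM13}. Let $f$ be a real function of independent Haar unitaries of sizes at least $d$, and suppose that $f$ is $\ell$-Lipschitz for the Euclidean sum of the Hilbert--Schmidt metrics. Then, with an absolute constant $c>0$,
\begin{equation}\label{eq:conc}
\mathbb P(f\ge\E f+t)\le\exp(-cdt^2/\ell^2)\qquad\text{for }t>0 .
\end{equation}
In particular, the variance of $f$ is at most $C\ell^2/d$.

\subsection{One summand}

\begin{lemma}\label{lem:one}
Let $B\in\C^{m\times m}$ satisfy $\re B\succeq y_0I$ with $y_0>0$. Let $V\colon\C^d\to\C^m$ be an isometry, $d\ge2$, and put $\gamma=d^{-1}\tr(V^*B^{-1}V)$. Suppose that $Y\in\C^{d\times d}$ is Hermitian and traceless, with $\|Y\|\le R$ and $\|Y\|_{\HS}^2\le dc$ for some $c\le1$. Then a Haar unitary $U$ satisfies
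\[
\E\log|\det(B+\ii VUYU^*V^*)|\le\log|\det B|+\frac{dc}2|\gamma|^2+Cdc\Big(\sqrt c+\frac1d\Big),
\]
where $C$ depends only on $y_0$ and $R$.
\end{lemma}

\begin{proof}
We may take $Y$ diagonal. From $\re B^{-1}\succeq y_0(B^{-1})^*B^{-1}$ we get $\|B^{-1}\|\le1/y_0$, $\gamma\ne0$, and $\re\gamma\ge y_0|\gamma|^2$. For real $t$ with $|t|\le R$, this gives
\[
|1+\ii\gamma t|\ge\max\{y_0|\gamma|,\,1-R|\gamma|\}\ge\frac{y_0}{y_0+R}.
\]
Consequently, the diagonal matrix
\[
S=\ii Y(I+\ii\gamma Y)^{-1}=\ii Y+\gamma Y^2(I+\ii\gamma Y)^{-1}
\]
satisfies $\|S\|_{\HS}^2\le Cdc$ and $|\tr S|\le Cdc$. With $\Delta=U^*V^*B^{-1}VU-\gamma I$, Sylvester's identity yields
\[
\det(B+\ii VUYU^*V^*)=\det B\,\det(I+\ii\gamma Y)\,\det(I+\Delta S).
\]
Since $\log|1+\zeta|\le\re\zeta+|\zeta|^2/2$ and $\tr Y=0$, we have $\log|\det(I+\ii\gamma Y)|\le dc|\gamma|^2/2$.

For the last factor we apply the inequality $\log|1+\zeta|\le\re(\zeta-\zeta^2/2)+C|\zeta|^3$, valid on all of $\C$, to the eigenvalues $\zeta_j$ of $\Delta S$. The matrix $\Delta$ is a Haar conjugate of a traceless matrix of norm at most $2/y_0$. Hence $\E\Delta=0$ and $\E|\Delta_{jl}|^2\le C/d$ for all $j,l$. Moreover, $\E[\Delta_{jl}\Delta_{lj}]$ depends only on whether $j=l$. Thus $\E\sum_j\zeta_j=0$ and
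\[
\Big|\E\sum_j\zeta_j^2\Big|\le\frac Cd\big(|\tr S|^2+\|S\|_{\HS}^2\big)\le C(dc^2+c).
\]
Schur's inequality for $\Delta S$ and for $(\Delta S)^2$ gives
\[
\sum_j|\zeta_j|^2\le Cdc,\qquad\E\sum_j|\zeta_j|^4\le C\,\E\|S\Delta S\|_{\HS}^2\le Cdc^2 .
\]
By the Cauchy--Schwarz inequality, $\E\sum_j|\zeta_j|^3\le Cdc^{3/2}$. Adding these estimates proves the lemma.
\end{proof}

\subsection{Comparison with the semicircle law}

The sums in the next result need not be approximately semicircular, because the summands may have large operator norm. The semicircle law nevertheless bounds their trace norm.

\begin{proposition}\label{prop:light}
For every $0<\eta<1$ there is $0<\delta\le\eta^2$, and for every $p_*\in\mathbb N$ there is $d_*$, with the following property. Let $p\le p_*$. For $j=1,\dots,p$, let $V_j\colon\C^{d_j}\to\C^m$ be isometries with $d_j\ge d_*$, and let $Y_j$ be traceless Hermitian $d_j\times d_j$ matrices with
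\[
\|Y_j\|_{\HS}^2\le d_jc_j,\qquad0<c_j\le\delta,\qquad\sum_jd_jc_j\le m .
\]
If $U_1,\dots,U_p$ are independent Haar unitaries and $X_j=V_jU_jY_jU_j^*V_j^*$, then $X=\sum_jX_j$ satisfies $\E\|X\|_1\le(\omega+\eta)m$.
\end{proposition}

\begin{proof}
Replace the eigenvalues of $Y_j$ of modulus greater than $8/\eta$ by zero, and then subtract the mean of the eigenvalues. This does not increase $\|Y_j\|_{\HS}$, and it changes $Y_j$ by at most $\eta d_jc_j/4$ in trace norm. At the cost of $\eta m/4$, we may thus assume $\|Y_j\|\le R\coloneqq1+8/\eta$.

Coulson's integral formula \cite{Cou40} reads
\begin{equation}\label{eq:coulson}
\|X\|_1=\frac2\pi\int_0^\infty\log|\det(I+\ii X/y)|\,\mathrm dy .
\end{equation}
The $X_j$ are independent and centered, so $\E\|X\|_{\HS}^2\le m$. By Jensen's inequality, the expected integrand is at most $\frac m2\log(1+y^{-2})$. Choose $y_0\in(0,1)$, depending only on $\eta$, so that the range outside $[y_0,1/y_0]$ contributes at most $\eta m/4$. From now on $y\in[y_0,1/y_0]$, the constants $C$ depend only on $\eta$, and $\delta\le y_0^2/2$.

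We replace the summands one at a time by scalar multiples of $V_jV_j^*$. Define successively
\begin{gather*}
B_j=yI+\sum_{l<j}\sigma_lV_lV_l^*+\ii\sum_{l>j}X_l,\\
\gamma_j=d_j^{-1}\tr(V_j^*B_j^{-1}V_j),\qquad\sigma_j=c_j\,\E\overline{\gamma_j}.
\end{gather*}
By induction, $\re B_j\succeq yI$, $\re\sigma_j\ge0$, and $|\sigma_j|\le c_j/y$. The numbers $\sigma_j$ are deterministic, and $B_j$ is independent of $U_j$.

By the resolvent identity, $\gamma_j$ is a $C\sqrt p$-Lipschitz function of the unitaries. Hence \eqref{eq:conc} gives $\E|\gamma_j|^2\le|\E\gamma_j|^2+Cp_*/d_*$. Lemma~\ref{lem:one} now yields
\[
\E\log|\det(B_j+\ii X_j)|\le\E\log|\det B_j|+\frac{d_j|\sigma_j|^2}{2c_j}+Cd_jc_j\Big(\sqrt\delta+\frac{p_*}{d_*}\Big).
\]
In the other direction, apply $\log|1+\zeta|\ge\re\zeta-|\zeta|^2$, valid for $|\zeta|\le1/2$, to the eigenvalues of $\sigma_jV_j^*B_j^{-1}V_j$. This gives
\[
\E\log|\det(B_j+\sigma_jV_jV_j^*)|\ge\E\log|\det B_j|+\frac{d_j|\sigma_j|^2}{c_j}-Cd_jc_j^2 .
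\]
Since $B_j+\sigma_jV_jV_j^*=B_{j+1}+\ii X_{j+1}$ for $j<p$, the differences telescope. Define $s\ge0$ by $ms^2=\sum_jd_j|\sigma_j|^2/c_j$. Then
\[
\E\log|\det(yI+\ii X)|\le\log\Big|\det\Big(yI+\sum_j\sigma_jV_jV_j^*\Big)\Big|-\frac{ms^2}2+Cm\Big(\sqrt\delta+\frac{p_*}{d_*}\Big).
\]
Every $m\times m$ matrix satisfies $|\det W|\le(\|W\|_1/m)^m$, and $\sum_jd_j|\sigma_j|\le ms$ by the Cauchy--Schwarz inequality. Therefore
\[
\frac1m\E\log|\det(I+\ii X/y)|\le g(y)+C\Big(\sqrt\delta+\frac{p_*}{d_*}\Big),
\]
where $g(y)=\max_{s\ge0}\{\log(1+s/y)-s^2/2\}\ge0$.

The maximizer $s\in(0,1)$ satisfies $y=1/s-s$, and $-yg'(y)=s^2$. Integration by parts gives
\[
\frac2\pi\int_0^\infty g(y)\,\mathrm dy=\frac2\pi\int_0^1s^2(1+s^{-2})\,\mathrm ds=\frac8{3\pi}=\omega .
\]
It remains to choose $\delta$ and then $d_*$ so that the error term contributes at most $\eta m/2$ to \eqref{eq:coulson}.
\end{proof}

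\section{ETF-based construction}\label{sec:etf}

Fix $0<\eta<1$ and the corresponding $\delta$ from Proposition~\ref{prop:light}. We will choose a large integer $a$ depending only on $\eta$, and then let a second integer $b$ tend to infinity. Both $a-1$ and $b-1$ are primes. In this section constants may depend on $\eta$ and $a$, but not on $b$.

\subsection{Twisted products of Singer ETFs}

The Singer ETF \cite{Sin38}, see \cite[Section~3.3]{Bar26}, consists of $n_a=a^2-a+1$ unit vectors $\varphi_i\in\C^a$ whose entries all have modulus $a^{-1/2}$. With $P_i=\varphi_i\varphi_i^*$, they satisfy
\[
\sum_iP_i=\frac{n_a}aI,\qquad|\varphi_i^*\varphi_j|^2=\frac{a-1}{a^2}\quad\text{for }i\ne j .
\]
The matrices $Q_i=P_i-I/a$ have zero diagonal, and
\begin{equation}\label{eq:simplex}
\langle Q_i,P_j\rangle=\langle Q_i,Q_j\rangle=\frac{n_a\delta_{ij}-1}{a^2}.
\end{equation}
We complete the projectors to a basis by coordinate projectors, similarly to \cite{BH16}. With $\rho=a^{1/6}$, put
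\begin{align*}
A_i&=P_i,&D_i&=\frac{a^2}{n_a}Q_i+\frac a{n_a}e_ae_a^*&&(1\le i\le n_a),\\
A_{n_a+u}&=\rho\,e_ue_u^*,&D_{n_a+u}&=\rho^{-1}(e_ue_u^*-e_ae_a^*)&&(1\le u<a).
\end{align*}
By \eqref{eq:simplex}, $\langle D_i,A_j\rangle=\delta_{ij}$ for all $i,j\le a^2$. Further, $\sum_iA_i\preceq(a+\rho)I$. The value of $\|D_i\|_{\HS}^2$ is $a^2/n_a\le a/(a-1)$ for $i\le n_a$, and it is $2/\rho^2$ otherwise.

Let $L=\lfloor a^{2/3}\rfloor$. For a word $\nu=i_1\dots i_L$ over $\{1,\dots,a^2\}$, let $A_\nu=A_{i_1}\otimes\dots\otimes A_{i_L}$, and define $D_\nu$ likewise. A word is \emph{regular} if all its letters are at most $n_a$. Put $P_\nu=A_\nu$ for regular words and $P_\nu=0$ otherwise. For regular words, $\|D_\nu-P_\nu\|_{\HS}^2=(a^2/n_a)^L-1$. For the others and large $a$, this quantity is at most $2\rho^{-2}(a^2/n_a)^L$. Since $L\rho/a\to0$, all large $a$ satisfy
\begin{equation}\label{eq:choicea}
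(1+\rho/a)^L\le1+\eta\qquad\text{and}\qquad\|D_\nu-P_\nu\|_{\HS}\le\eta\quad\text{for all }\nu .
\end{equation}

The last tensor factor is the Singer ETF in $\C^b$, with projectors $P'_j$ and centered projectors $Q'_j$, $j\le n_b$. The matrices $D'_j=(b^2Q'_j+I)/n_b$ satisfy $\langle D'_i,P'_j\rangle=\delta_{ij}$.

Put $m_0=a^Lb$ and $d_l=a^{L-l}b$. To each word $\nu=i_1\dots i_l$ with $1\le l\le L$ we attach an independent Haar unitary $U_\nu$ of size $d_l$, and we set
\[
\mathcal U_\nu=(I_a\otimes U_{i_1})(I_{a^2}\otimes U_{i_1i_2})\cdots(I_{a^l}\otimes U_\nu).
\]
Let $\Omega_0$ be the set of pairs $(\nu,j)$ with $|\nu|=L$ and $j\le n_b$, and define
\[
A_{\nu,j}=\mathcal U_\nu(A_\nu\otimes P'_j)\mathcal U_\nu^*,\qquad
D_{\nu,j}=\mathcal U_\nu(D_\nu\otimes D'_j)\mathcal U_\nu^* .
\]
The $A_{\nu,j}$ are positive semidefinite of rank one.

\begin{lemma}\label{lem:twist}
For every realization of the unitaries, the families $(A_{\nu,j})$ and $(D_{\nu,j})$ are biorthogonal, and $0\prec\sum_{\Omega_0}A_{\nu,j}\preceq(1+\eta)m_0I$.
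\end{lemma}

\begin{proof}
Both families arise from $(P'_j)$ and $(D'_j)$ by $L$ applications of one operation. Given biorthogonal families $(A^{(i)}_\alpha)_\alpha$ and $(D^{(i)}_\alpha)_\alpha$ and a unitary $U_i$ for each $i\le a^2$, the operation forms
\[
A_i\otimes U_iA^{(i)}_\alpha U_i^*\qquad\text{and}\qquad D_i\otimes U_iD^{(i)}_\alpha U_i^* .
\]
These are again biorthogonal. If $0\prec\sum_\alpha A^{(i)}_\alpha\preceq tI$ for all $i$, then the new sum is positive definite and at most $(a+\rho)tI$. Start with $t=b$ and use \eqref{eq:choicea}.
\end{proof}

\subsection{Trace norms along the product tree}

In this subsection all words are regular. Define isometries $V_\nu\colon\C^{d_{|\nu|}}\to\C^{m_0}$ by $V_\emptyset=I$ and $V_{\nu i}=V_\nu(\varphi_i\otimes U_{\nu i})$. For $|\nu|=L$ and $x\in\C^{b\times b}$ we have $V_\nu xV_\nu^*=\mathcal U_\nu(P_\nu\otimes x)\mathcal U_\nu^*$.

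\begin{proposition}\label{prop:tree}
Let $a$ be large in terms of $\eta$, and let $b$ be large in terms of $\eta$ and $a$. Then all deterministic traceless Hermitian $b\times b$ matrices $x_\nu$, $|\nu|=L$, satisfy
\[
\E\Big\|\sum_\nu V_\nu x_\nu V_\nu^*\Big\|_1\le(\omega+4\eta)\Big(m_0\sum_\nu\|x_\nu\|_{\HS}^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Normalize $\sum_\nu\|x_\nu\|_{\HS}^2=m_0$. Words of length $L$ are called leaves. For a word $\nu$ of length $l$, let $X_\nu$ be the part of the sum belonging to the leaves $\nu'$ that extend $\nu$, and let $c_\nu$ be the sum of $\|x_{\nu'}\|_{\HS}^2/d_l$ over these leaves. Thus $c_\emptyset=1$ and $\sum_ic_{\nu i}=ac_\nu$.

We have $X_\nu=V_\nu Y_\nu V_\nu^*$, where $Y_\nu$ is Hermitian and traceless and depends only on the unitaries attached to proper extensions of $\nu$. Given all unitaries not attached to leaves, the leaf terms are independent and centered. Therefore
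\begin{equation}\label{eq:Ynu}
\E\|Y_\nu\|_{\HS}^2=d_lc_\nu .
\end{equation}

Call $\nu$ \emph{active} if $\delta<c_{\nu'}<1/\delta$ for all its prefixes $\nu'$, including $\nu$ itself. An inactive word with an active parent is \emph{light} if $c_\nu\le\delta$ and \emph{heavy} if $c_\nu\ge1/\delta$. Each leaf is either active or extends exactly one light or heavy word. Hence the sum of $d_{|\nu|}c_\nu$ over all light words, heavy words, and active leaves equals $m_0$. We estimate these three contributions separately.

\emph{Heavy words.}
By \eqref{eq:Ynu}, $\E\|X_\nu\|_1\le d_l\sqrt{c_\nu}\le\sqrt\delta\,d_lc_\nu$. Their total contribution is at most $\eta m_0$.

\emph{Light words.}
We may ignore words with $c_\nu=0$. The function $\|Y_\nu\|_{\HS}$ is $C\sqrt{m_0}$-Lipschitz in the unitaries, so \eqref{eq:conc} and \eqref{eq:Ynu} give
\[
\E\big(\|Y_\nu\|_{\HS}-\sqrt{d_lc_\nu}\,\big)_+\le C .
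\]
Whenever $\|Y_\nu\|_{\HS}^2>d_lc_\nu$, scale $Y_\nu$ down until equality holds. The expected total change in trace norm is $O(\sqrt{m_0})$.

Now condition on all unitaries except those attached to light words. For a light word $\nu$, the matrix $Y_\nu$ is then fixed, and $V_\nu$ is a fixed isometry times $U_\nu$. There are at most $a^{2L}$ light words, and their dimensions are at least $b$. By Proposition~\ref{prop:light}, they contribute at most $(\omega+2\eta)m_0$ for large $b$, including the cost of scaling.

\emph{Active leaves.}
Let $\mathcal W_l$ be the set of active words of length $l$. We may assume $\mathcal W_L\ne\emptyset$. Put $X'=\sum_{\nu\in\mathcal W_L}X_\nu$. Define $W_\nu=c_\nu I_b$ for active leaves and, for the other active words,
\[
W_\nu=\sum_{i:\ \nu i\text{ active}}P_i\otimes U_{\nu i}W_{\nu i}U_{\nu i}^* .
\]
Then $W_\emptyset=\sum_{\nu\in\mathcal W_l}V_\nu W_\nu V_\nu^*$ for every $l$, and $\tr W_\emptyset\le m_0$. The numbers
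\[
s_l=\frac1{m_0}\sum_{\nu\in\mathcal W_l}\log\det(I+W_\nu),\qquad
t_l=\frac1{m_0}\sum_{\nu\in\mathcal W_l}\tr\big(W_\nu(I+W_\nu)^{-1}\big)
\]
therefore lie in $[0,1]$. From $(I+W_\emptyset)^{-1}\preceq(I+V_\nu W_\nu V_\nu^*)^{-1}$ we get $t_0\le t_l$.

Let $\E'$ denote expectation over the leaf unitaries. Then $\E'[(X')^2]=W_\emptyset$. Concavity of $W\mapsto\tr\sqrt W$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:active}
\E'\|X'\|_1\le\tr\sqrt{W_\emptyset}\le\big(m_0t_0\tr(I+W_\emptyset)\big)^{1/2}\le m_0\sqrt{2t_0}.
\end{equation}

We show that $t_0$ is small for every realization. Fix $\nu\in\mathcal W_l$ with $l<L$. It has at most $a/\delta^2$ active children $\nu i$. For these, put
\[
R_i=U_{\nu i}W_{\nu i}(I+W_{\nu i})^{-1}U_{\nu i}^*,\qquad\tau_\nu=\sum_i\tr R_i .
\]
Let $H$ be the Hermitian block matrix with zero diagonal blocks and off-diagonal blocks $(\varphi_i^*\varphi_j)R_i^{1/2}R_j^{1/2}$. Sylvester's identity, followed by factoring out the diagonal blocks, gives $I+H\succ0$ and
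\[
\det(I+W_\nu)=\det(I+H)\prod_i\det(I+W_{\nu i}).
\]
Equiangularity and $0\preceq R_i\preceq I$ imply
\[
\|H\|\le\frac{\sqrt a}{\delta^2},\qquad
\|H\|_{\HS}^2\ge\frac1{2a}\sum_{i\ne j}\tr(R_iR_j)\ge\frac1{2a}\Big(\frac{\tau_\nu^2}{d_{l+1}}-\tau_\nu\Big).
\]
For $-1<x\le\|H\|$ we have $\log(1+x)\le x-x^2/(2+2\|H\|)$. Since $\tr H=0$, it follows that
\[
\sum_i\log\det(I+W_{\nu i})-\log\det(I+W_\nu)\ge\frac{\delta^2}{8a^{3/2}}\Big(\frac{\tau_\nu^2}{d_{l+1}}-\tau_\nu\Big).
\]
Now $\sum_{\nu\in\mathcal W_l}\tau_\nu=m_0t_{l+1}$ and $|\mathcal W_l|\le m_0/(\delta d_l)$. Summing over $\nu$ and using the Cauchy--Schwarz inequality, we obtain
\[
s_{l+1}-s_l\ge\frac{\delta^2}{8a^{3/2}}\big(\delta a\,t_{l+1}^2-t_{l+1}\big)\ge\frac{\delta^2}{8a^{3/2}}\big(\delta a\,t_0^2-1\big).
\]
Since $s_L-s_0\le1$, summation over $l$ gives
\[
t_0^2\le\frac1{\delta a}+\frac{8\sqrt a}{\delta^3L}.
\]
The right-hand side tends to zero as $a\to\infty$. For large $a$, the bound in \eqref{eq:active} is thus at most $\eta m_0$. Adding the three contributions finishes the proof.
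\end{proof}

From now on $a$ is fixed so that \eqref{eq:choicea} and Proposition~\ref{prop:tree} hold. For $K\subseteq\Omega_0$ put $Z_K=\sum_{(\nu,j)\in K}D_{\nu,j}$.

\begin{corollary}[Uniform dual certificates]\label{cor:cert}
There are $\theta,C>0$ such that, for all large $b$, some realization of the unitaries satisfies
\[
\|Z_K\|_1\le(\omega+7\eta)\sqrt{m_0|K|}\qquad\text{and}\qquad\|Z_K\|_{\HS}\le C\sqrt{|K|}
\]
simultaneously for all $K\subseteq\Omega_0$ with $|K|\le\theta m_0^2$.
\end{corollary}

\begin{proof}
Fix $K$ with $k=|K|\ge1$. Let $K_\nu=\{j:(\nu,j)\in K\}$ and $x_\nu=(b^2/n_b)\sum_{j\in K_\nu}Q'_j$. By \eqref{eq:simplex}, $\sum_\nu\|x_\nu\|_{\HS}^2\le(b^2/n_b)k$. We have
\[
Z_K=\sum_\nu\mathcal U_\nu\Big(P_\nu\otimes x_\nu+(D_\nu-P_\nu)\otimes x_\nu+\frac{|K_\nu|}{n_b}D_\nu\otimes I_b\Big)\mathcal U_\nu^* .
\]
Proposition~\ref{prop:tree} applies to the sum of the first terms. The second terms are independent and centered given the non-leaf unitaries. By \eqref{eq:choicea}, their sum has expected squared Hilbert--Schmidt norm at most $\eta^2(b^2/n_b)k$. The sum of the third terms has Hilbert--Schmidt norm at most $2k\sqrt b/n_b\le C\sqrt{k/b}$, because $k\le a^{2L}n_b$. For large $b$ and all $K$, we conclude that
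\[
\E\|Z_K\|_1\le(\omega+6\eta)\sqrt{m_0k}.
\]

The number of words is bounded, so the triangle inequality gives $\|Z_K\|_{\HS}\le C\sqrt k$ for every realization. Similarly, the estimate $\|UYU^*-\tilde UY\tilde U^*\|_1\le2\|U-\tilde U\|_{\HS}\|Y\|_{\HS}$ shows that $\|Z_K\|_1$ is $C\sqrt k$-Lipschitz in the unitaries. By \eqref{eq:conc}, the asserted trace-norm bound fails with probability at most $\exp(-c'm_0^2)$, where $c'>0$ does not depend on $b$ or $K$.

Since $|\Omega_0|\le m_0^2$, there are at most $(e/\theta)^{\theta m_0^2}$ sets to consider. A union bound succeeds for any $\theta\in(0,1)$ with $\theta\log(e/\theta)<c'$.
\end{proof}

\subsection{Consequences for $L_2$ MZ inequalities}

\begin{theorem}[Lower bound]\label{thm:lower}
In the regime \eqref{eq:regime}, $\mathcal N(m,\varepsilon)\ge m^2-(\omega^2+o(1))m^3\varepsilon^2$.
\end{theorem}

\begin{proof}
Let $b$ be the largest integer such that $b-1$ is prime and $m_0=a^Lb\le m$. By the prime number theorem, $r\coloneqq m-m_0=o(m)$. Take the realization from Corollary~\ref{cor:cert} and vectors in $\C^{m_0}\subseteq\C^m$ whose outer products are the $A_{\nu,j}$. Add the vectors $e_u+e_v$ and $e_u+\ii e_v$ for all $u<v$ with $v>m_0$. The resulting family spans $\C^m$, and its cardinality is
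\begin{equation}\label{eq:size}
a^{2L}n_b+m(m-1)-m_0(m_0-1)\ge m^2-a^Lm=m^2-o(m^3\varepsilon^2).
\end{equation}
By Lemma~\ref{lem:twist}, its frame operator satisfies $\|T\|\le(1+\eta)m_0+4m\le6m$. The upper left $m_0\times m_0$ block of $T$ has norm at most $(1+\eta)m_0+2r$.

Suppose that the weights $1+h$ satisfy \eqref{eq:mz}, and let $E$ be as in \eqref{eq:bilinear}. Then $\|E\|\le6m\varepsilon$. The coefficients of the added vectors satisfy $E_{uv}=h_{uv}-\ii h'_{uv}$. The number of deleted added vectors is therefore at most
\begin{equation}\label{eq:added}
\sum_{v>m_0}\|Ee_v\|_2^2\le36\,rm^2\varepsilon^2=o(m^3\varepsilon^2).
\end{equation}
The upper left block of $E$ is
\[
E_0=\sum_{\Omega_0}h_{\nu,j}A_{\nu,j}+\diag(\xi),\qquad\xi_u=\sum_{v>m_0}(\re E_{uv}-\im E_{uv}).
\]
Here $\|E_0\|\le(1+\eta+o(1))m\varepsilon$ by \eqref{eq:bilinear}. Applying $E$ to $\sum_{v>m_0}e_v$ shows that $\|\xi\|_2\le\sqrt{2r}\,\|E\|=o(m^{3/2}\varepsilon)$.

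Let $K\subseteq\Omega_0$ be any set of deleted points with $k=|K|\le\theta m_0^2$. Biorthogonality and Corollary~\ref{cor:cert} give
\begin{align*}
k=-\langle Z_K,E_0-\diag(\xi)\rangle
&\le\|Z_K\|_1\|E_0\|+\|Z_K\|_{\HS}\|\xi\|_2\\
&\le\big((\omega+7\eta)(1+\eta)+o(1)\big)\sqrt k\,m^{3/2}\varepsilon .
\end{align*}
Thus $k\le\big((\omega+7\eta)^2(1+\eta)^2+o(1)\big)m^3\varepsilon^2$. This bound is $o(m^2)$, so eventually there is no set of $\lfloor\theta m_0^2\rfloor$ deleted points in $\Omega_0$. We may therefore take $K$ to be the set of all of them. Combining the bound with \eqref{eq:size} and \eqref{eq:added} proves the theorem, since $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If \eqref{eq:main} failed for some $\eta$ and arbitrarily large $C_\eta$, the counterexamples would form a sequence in the regime \eqref{eq:regime}. This contradicts Theorems~\ref{thm:upper} and~\ref{thm:lower}. Assertion \eqref{eq:threshold} is Proposition~\ref{prop:threshold}.

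For \eqref{eq:order}, put $C_0=C_{1/4}$ and let $m\ge C_0^4$. The saving $m^2-\mathcal N(m,\varepsilon)$ is nondecreasing in $\varepsilon$. For $C_0/m\le\varepsilon\le1/(C_0\sqrt m)$, the claim follows from \eqref{eq:main}. For larger $\varepsilon$, monotonicity places the saving between $(\omega^2-1/4)m^2/C_0^2$ and $m^2$.

Finally, let $\beta/m\le\varepsilon\le C_0/m$, so that $m/4\le m^3\varepsilon^2\le C_0^2m$. By monotonicity the saving is at most $C_0^2m$. Choose $\alpha>0$ with $(1+\sqrt\alpha)^2<2\beta$. Lemma~\ref{lem:onesided} with $k=\lceil\alpha m\rceil$ shows that the saving is at least $\alpha m$ for large $m$.
\end{proof}

\section{Conditioning of least-squares approximation}\label{sec:lsq}

The matrix $M$ from \eqref{eq:gram} is the normal matrix of weighted least squares in an orthonormal basis of $\mathcal F$. For each $m$-dimensional complex function space, take the infimum of $\lambda_{\max}(M)/\lambda_{\min}(M)$ over all choices of at most $n$ points and positive weights. Let $\kappa(m,n)$ be the supremum of these infima.

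\begin{corollary}
If $k/m\to\infty$ and $k/m^2\to0$, then
\[
\kappa(m,m^2-k)=1+\Big(\frac{3\pi}4+o(1)\Big)\sqrt{\frac k{m^3}} .
\]
\end{corollary}

\begin{proof}
The condition number of $M$ is at most $(1+\varepsilon)/(1-\varepsilon)$ exactly when a common rescaling of the weights satisfies \eqref{eq:mz}. Fix $0<\eta<1$ and put $\varepsilon_\pm=(1\pm\eta)\omega^{-1}\sqrt{k/m^3}$. Both values lie in the regime \eqref{eq:regime}, so Theorem~\ref{main} eventually gives
\[
\mathcal N(m,\varepsilon_+)\le m^2-k<\mathcal N(m,\varepsilon_-).
\]
Hence $\kappa(m,m^2-k)$ lies between $(1+\varepsilon_-)/(1-\varepsilon_-)$ and $(1+\varepsilon_+)/(1-\varepsilon_+)$. The claim follows from $2/\omega=3\pi/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS26} E.~Akbas and S.~Sra, \emph{A proof of the Matrix Spencer conjecture}, arXiv:2608.28816.

\bibitem{Bar26} F.~Bartel, \emph{Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities}, arXiv:2608.25886.

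\bibitem{BKPSU} F.~Bartel, L.~K\"ammerer, K.~Pozharska, M.~Sch\"afer, and T.~Ullrich, \emph{Exact discretization, tight frames and recovery via $D$-optimal designs}, arXiv:2412.02489.

\bibitem{BSU23} F.~Bartel, M.~Sch\"afer, and T.~Ullrich, \emph{Constructive subsampling of finite frames with applications in optimal function recovery}, Appl. Comput. Harmon. Anal. 65 (2023).

\bibitem{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012). Numbering as in arXiv:0808.0163.

\bibitem{BH16} B.~G. Bodmann and J.~Haas, \emph{Achieving the orthoplex bound and constructing weighted complex projective 2-designs with Singer sets}, Linear Algebra Appl. 511 (2016).

\bibitem{Cou40} C.~A. Coulson, \emph{On the calculation of the energy in unsaturated hydrocarbon molecules}, Proc. Cambridge Philos. Soc. 36 (1940).

\bibitem{DKT26} F.~Dai, E.~Kosov, and V.~Temlyakov, \emph{A survey of sampling discretization of integral and uniform norms}, arXiv:2603.02459.

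\bibitem{ES18} R.~Eldan and M.~Singh, \emph{Efficient algorithms for discrepancy minimization in convex sets}, Random Structures Algorithms 53 (2018).

\bibitem{EJ26} E.~Ezeunala and H.~Jiang, \emph{Kadison--Singer in deterministic polynomial time}, arXiv:2609.17266.

\bibitem{FI26} K.~Fallon and J.~W. Iverson, \emph{Conference signals: Applications, existence, and constructions}, arXiv:2610.09169.

\bibitem{GM00} A.~A. Giannopoulos and V.~D. Milman, \emph{Extremal problems and isotropic positions of convex bodies}, Israel J. Math. 117 (2000).

\bibitem{Kat26} T.~Kathuria, \emph{A walk from free probability to matrix discrepancy I: Matrix Spencer}, arXiv:2609.18914.

\bibitem{MM13} E.~S. Meckes and M.~W. Meckes, \emph{Spectral measures of powers of random matrices}, Electron. Commun. Probab. 18 (2013). Numbering as in arXiv:1210.2681.

\bibitem{Nes04} Yu.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

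\bibitem{RR20} V.~Reis and T.~Rothvoss, \emph{Linear size sparsifier and the geometry of the operator norm ball}, Proc. ACM--SIAM Symposium on Discrete Algorithms, 2020.

\bibitem{Sin38} J.~Singer, \emph{A theorem in finite projective geometry and some applications to number theory}, Trans. Amer. Math. Soc. 43 (1938).

\bibitem{ZE11} H.~Zhu and B.-G. Englert, \emph{Quantum state tomography with joint SIC POMs and product SIC POMs}, arXiv:1105.4561.

\end{thebibliography}

\end{document}
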